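\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathtools,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LO}{\mathrm{LO}^\star}
\newcommand{\OW}{\mathrm{1W}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\PPT}{\mathrm{PPT}}
\allowdisplaybreaks

\begin{document}

\title{Measured Hockey-Stick Divergence of Many Werner States and the Lifetime of Their Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Between two Werner states, the measured hockey-stick divergence is the same for local, one-way LOCC, two-way LOCC, and PPT measurements. We ask how many independent releases the resulting privacy guarantee survives, and show that the answer depends polynomially on the adversary. Let the states have local dimension $d$ and symmetric weights $p$ and $q$, and put $h=|\sqrt p-\sqrt q|$. Against PPT measurements, privacy lasts for $\Theta(d/h^2)$ releases when the weights are bounded above the entanglement threshold $1/2$, but for only $\Theta(d/h+1/h^2)$ releases when they are bounded below it. For weights bounded below $1/4$, two-way LOCC attains the shorter lifetime up to a factor $\log(1/h)$, by distilling some copies and running quantum counting on the others. One-way LOCC does not. As $d\to\infty$, its privacy profile converges to that of two Poisson distributions. Moreover, in every dimension, a bit stored in one Werner pair leaks only $O((\log d)/d)$ to it, however many other Werner pairs it holds. For one explicit pair of states, two-way adversaries need $d^2$ copies and one-way adversaries need $d^3$, up to logarithms.
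\end{abstract}

\section{Introduction}

Quantum pufferfish privacy lets one specify which measurements an adversary can perform~\cite{NGW}. Nuradha, Singh, and Wilde characterized its optimal parameters by the measured hockey-stick divergence, and evaluated this divergence for Werner states~\cite{NSW}. They obtained one formula for four classes: local measurements with post-processing ($\LO$), local operations and one-way classical communication (1W-LOCC), two-way LOCC, and positive-partial-transpose (PPT) measurements. Consequently, a Werner state of local dimension $d$ can be released with $(\varepsilon,2/(d+1))$-privacy against each of them.

A private state is seldom released only once. In this paper, we ask how many releases this privacy survives, and whether the four adversaries remain equally strong.

Earlier many-copy results suggest that they do. For the symmetric state against the antisymmetric state, Matthews and Winter proved that measuring each copy in the computational basis is optimal among all PPT measurements, for any number of copies~\cite{MW}. Refs.~\cite{CWY,RSB} found further exponents and additivity results for pairs of this kind, and Ref.~\cite{EW} treated a fixed number of copies as $d\to\infty$. There were also warnings. DiVincenzo, Leung, and Terhal noted that the entanglement in some hiding states may help to decode others~\cite[Sec.~V]{DLT}. Matthews and Winter named the Chernoff exponents of general Werner pairs as future work, reporting signs of new effects. We are not aware of an earlier determination of the number of copies needed for general pairs.

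Composition under restricted measurements is also studied in~\cite{AN,PC}. There, locality separates the releases from each other. Here, the cut passes through every release, and each party acts jointly on everything it holds. Gaps between one-way and two-way LOCC are known for other states~\cite{AL,Lim}.

\begin{table}[t]
\centering
\caption{Order of the number of releases that privacy survives}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
Weights $p,q$ & $\LO$, 1W-LOCC & LOCC & PPT\\ \hline
$\ge\frac12+\eta$ & $d/h^2$ & $d/h^2$ & $d/h^2$\\
$\le\frac12-\eta$ & $d/h^2$ (a) & open & $d/h+1/h^2$\\
$\le\frac14-\eta$ & $d/h^2$ (a) & $d/h+1/h^2$ (b) & $d/h+1/h^2$
\end{tabular}

\smallskip
\parbox{0.95\columnwidth}{\footnotesize Here $h=|\sqrt p-\sqrt q|$, and constants depend on $\eta$. (a) For $d$ large in terms of $h$; if $p=0$, for every $d$ up to a factor $\ln d$. (b) Up to a factor $\ln(1/h)$.}
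\end{table}

Our answer is summarized in Table~\ref{tab}. We first show that, in high dimension, a one-way adversary can do no better than count coincidences in the computational basis. We also bound, in every dimension, what it learns about one pair in the presence of arbitrarily many others. This rests on a bound for the negativity of extendible states.

Next, we determine the PPT lifetime up to constants on both sides of the entanglement threshold. On the entangled side, its dependence on $h$ at large $d$ improves quadratically for the adversary. Lastly, we show that this is not an artifact of the PPT relaxation, by giving a two-way protocol that nearly matches it. The tools we borrow are credited where they are used.

\section{Notations and Definitions}

\subsubsection{Notations}
We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ for the operator, trace, and Hilbert--Schmidt norms, and $T_B$ for the partial transpose on $B$. On $\mathbb C^d\otimes\mathbb C^d$ with $d\ge2$, let $F$ be the swap, $\Phi$ the maximally entangled state, and $\Phi^\perp\coloneqq(I-\Phi)/(d^2-1)$. Thus $T_B(F)=d\Phi$. The Werner state of symmetric weight $p\in[0,1]$ is
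\begin{equation}
\omega_p\coloneqq p\,\frac{I+F}{d(d+1)}+(1-p)\,\frac{I-F}{d(d-1)}.
\end{equation}
It is entangled exactly when $p<1/2$. Throughout, $p\neq q$ and
\begin{equation}
h\coloneqq|\sqrt p-\sqrt q|,\quad
\vartheta\coloneqq|\arcsin\sqrt p-\arcsin\sqrt q|.
\end{equation}
A state $\sigma_{RC}$ is $k$-extendible on $C$ if some state on $RC_1\cdots C_k$ has all its $RC_j$ marginals equal to $\sigma$. The symbols $\lesssim$ and $\asymp$ hide constants that depend at most on a parameter $\eta>0$.

\subsubsection{Repeated Releases}
For $\gamma\ge1$ and a measurement class $\cM$, the measured hockey-stick divergence is~\cite{NSW}
\begin{equation}
E^\cM_\gamma(\rho\Vert\sigma)\coloneqq\sup_M\Tr[M(\rho-\gamma\sigma)],
\end{equation}
where $\{M,I-M\}$ ranges over $\cM$. We omit the superscript when all measurements are allowed, and for classical distributions.

The classes are $\LO\subseteq\OW\subseteq\LOCC\subseteq\PPT$, where $\OW$ abbreviates 1W-LOCC. A one-way test has the form $M=\sum_xE^x\otimes M^x$, with $\{E^x\}_x$ a measurement of Alice and $0\le M^x\le I$ acting on Bob's side. A PPT test satisfies $0\le M\le I$ and $0\le T_B(M)\le I$. After $n$ releases, Alice holds all $n$ first halves and Bob all $n$ second halves. We put
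\begin{equation}
\delta^\cM_\gamma(n)\coloneqq E^\cM_\gamma(\omega_q^{\otimes n}\Vert\omega_p^{\otimes n}).
\end{equation}
By~\cite[Proposition~6]{NSW}, the $n$ releases are $(\varepsilon,\delta)$-private exactly when $\delta^\cM_{e^\varepsilon}(n)\le\delta$, and likewise with $p$ and $q$ exchanged.

\begin{definition}[Privacy Lifetime]
The lifetime $N^\cM$ is the least $n$ with $\delta_1^\cM(n)\ge1/4$.
\end{definition}

\begin{remark}[Choice of Privacy Parameters]
Fix $\varepsilon\ge0$ and $\delta\in(0,1)$. The least $n$ at which $(\varepsilon,\delta)$-privacy fails is within a factor of $N^\cM$ that depends only on $\varepsilon$ and $\delta$. Indeed, $E_\gamma^\cM\le E_1^\cM$. Also, a test of bias $b$, repeated on $O(b^{-2}\ln(1/\xi))$ fresh blocks, has both errors at most $\xi$, which gives $E^\cM_\gamma\ge1-(1+\gamma)\xi$. Each class is closed under such repetition.
\end{remark}

The basic $\LO$ strategy measures every system in the computational basis and counts the pairs whose two outcomes agree. We call these \emph{collisions}. Their number has the law
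\begin{equation}
\cB_p\coloneqq\operatorname{Bin}\!\left(n,\tfrac{2p}{d+1}\right).
\end{equation}

\section{One-Way Measurements}

In this section, we give two bounds on one-way adversaries. The first is asymptotically exact, and the second is useful in every dimension.

\begin{proposition}[Poisson Limit]\label{prop:poisson}
For all $n,d,p,q$ and $\gamma\ge1$,
\begin{multline}
E_\gamma(\cB_q\Vert\cB_p)\le\delta_\gamma^{\LO}(n)\le\delta_\gamma^{\OW}(n)\\
\le E_\gamma(\cB_q\Vert\cB_p)+5\gamma\,e^{12n/d}\,d^{-1/6}.
\end{multline}
In particular, if $d\to\infty$ and $n/d\to\lambda<\infty$, then both divergences converge to $E_\gamma(\operatorname{Poi}(2\lambda q)\Vert\operatorname{Poi}(2\lambda p))$.
\end{proposition}
\begin{IEEEproof}
Given Alice's outcome, Bob holds a very noisy version of a state on $n$ qudits. We show that this state can be replaced by a fully separable one. See Appendix~\ref{app:poisson}.
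\end{IEEEproof}

\begin{lemma}[Negativity of Extendible States]\label{lem:neg}
Let $\sigma_{RC}$ be $k$-extendible on $C$, with $\dim R=d$ and $C$ of any finite dimension. Then
\begin{equation}
\|T_R(\sigma)\|_1\le7+\frac{d\ln d}{k}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:neg}.
\end{IEEEproof}

\begin{proposition}[One Pair among Many]\label{prop:side}
Let $\tau$ be any bipartite state that is $(d-1)$-extendible on Bob's side. This includes every tensor product of Werner states of local dimension $d$. Then
\begin{equation}\label{eq:side}
E_1^{\OW}(\omega_q\otimes\tau\Vert\omega_p\otimes\tau)\le|p-q|\,\frac{8+2\ln d}{d-1}.
\end{equation}
Consequently, $\delta_1^{\OW}(n)\le n|p-q|(8+2\ln d)/(d-1)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:neg}.
\end{IEEEproof}

\begin{remark}[Databases]
Store each bit of a database in its own pair, as $\omega_0$ or $\omega_1$. By~\eqref{eq:side}, each bit is $(0,O((\ln d)/d))$-private against one-way adversaries, whatever the size of the database. A two-way adversary who knows $O(d\ln d)$ pairs to be $\omega_0$ can distill them as in Appendix~\ref{app:locc}, teleport one half of any other pair, and read its bit.
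\end{remark}

\section{PPT and Two-Way Measurements}

We now turn to the two larger classes, beginning with bounds that limit both.

\begin{proposition}[Upper Bounds for PPT Measurements]\label{prop:pptupper}
For all $n,d,p,q$,
\begin{equation}\label{eq:pptupper}
\delta_1^{\PPT}(n)\le\min\left\{\frac{28\,n\vartheta}{d},\ \sqrt n\,\vartheta\right\}.
\end{equation}
If $p,q\ge\frac12+\eta$, then also $\delta_1^{\PPT}(n)\le h\sqrt{8n/(\eta d)}$.
\end{proposition}
\begin{IEEEproof}
The acceptance probability of a PPT test is a bounded polynomial in $p$ of effective degree $O(n/d)$. See Appendix~\ref{app:pptupper}.
\end{IEEEproof}

\medskip
For separable states the bound grows as $\sqrt{n/d}$, like the bias of collision counting. In general it grows as $n/d$. The next result shows that, for entangled states, \eqref{eq:pptupper} gives the correct lifetime.

\begin{proposition}[PPT Test for Entangled Werner States]\label{prop:ppttest}
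If $p,q\le\frac12-\eta$, then $\delta_1^{\PPT}(n)\ge1/4$ whenever
\begin{equation}\label{eq:nppt}
n\ge\frac{20(d+1)}{\eta^2h}+\frac{16000}{h^2}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Entangled Werner states produce unusually few collisions, and the test for that event has an exponentially small partial transpose. This leaves room to multiply it by a Chebyshev polynomial of the average swap. See Appendix~\ref{app:ppttest}.
\end{IEEEproof}

\medskip
PPT measurements need not be physically implementable by separated parties. For smaller weights, however, an LOCC protocol comes within a logarithm.

\begin{proposition}[Two-Way Protocol]\label{prop:locc}
If $p,q\le\frac14-\eta$, then
\begin{equation}
N^{\LOCC}\lesssim\frac dh\ln\frac1h+\frac1{h^2}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The parties compress some copies to local dimension about $1/h$ and treat their swap eigenvalues as an oracle. They estimate the fraction of symmetric pairs with $O(1/h)$ queries, paying for each query with ebits distilled from the remaining copies. See Appendix~\ref{app:locc}.
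\end{IEEEproof}

\section{Applications to Privacy}

We can now collect the lifetimes.

\begin{proposition}[Privacy Lifetime of Werner States]\label{prop:main}
Let $d\ge2$ and $\eta>0$.
\begin{enumerate}
\item For all $p\ne q$,
\begin{equation}
\frac{d-1}{(32+8\ln d)|p-q|}\le N^{\OW}\le N^{\LO}\lesssim\frac d{h^2}.
\end{equation}
If $d\ge10^{12}e^{1/h^2}$, then also $N^{\OW}>d/(100h^2)$.
\item If $p,q\ge\frac12+\eta$, then $N^\cM\asymp d/h^2$ for all four classes.
\item If $p,q\le\frac12-\eta$, then $N^{\PPT}\asymp d/h+1/h^2$.
\item If $p,q\le\frac14-\eta$, then
\begin{equation}
\frac dh+\frac1{h^2}\lesssim N^{\LOCC}\lesssim\frac dh\ln\frac1h+\frac1{h^2}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $b$ be the Bhattacharyya coefficient of the Bernoulli laws with means $2p/(d+1)$ and $2q/(d+1)$. Then $1-b\ge h^2/(d+1)$. For $d\ge3$ both means are at most $1/2$, so $1-b\le2h^2/(d+1)$. Since $1-b^n\le E_1(\cB_q\Vert\cB_p)\le\sqrt{1-b^{2n}}$, we get
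\begin{equation}\label{eq:bhatt}
1-e^{-nh^2/(d+1)}\le E_1(\cB_q\Vert\cB_p)\le2h\sqrt{n/d},
\end{equation}
the right inequality holding for $d\ge3$.

The left inequality gives $N^{\LO}\lesssim d/h^2$, and Proposition~\ref{prop:side} gives the first lower bound. If $n\le d/(100h^2)$ and $d\ge10^{12}e^{1/h^2}$, then Proposition~\ref{prop:poisson} and~\eqref{eq:bhatt} give $\delta^{\OW}_1(n)<1/5+1/20$. This proves item~1. Item~2 follows from item~1 and the second part of Proposition~\ref{prop:pptupper}.

For $p,q\le1/2$ we have $\vartheta\le\sqrt2\,h$, so~\eqref{eq:pptupper} gives $N^{\LOCC}\ge N^{\PPT}\gtrsim d/h+1/h^2$. Propositions~\ref{prop:ppttest} and~\ref{prop:locc} complete items~3 and~4.
\end{IEEEproof}

\begin{remark}[An Explicit Separation]\label{rem:sep}
Take $d\ge3$, $p=0$, and $q=1/d^2$, so that $h=1/d$. The unrestricted divergence is $1-(1-q)^n$, so an unrestricted adversary needs order $d^2$ copies. Proposition~\ref{prop:main} gives $N^{\PPT}\asymp d^2$ and
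\begin{equation}
N^{\LOCC}\lesssim d^2\ln d,\qquad \frac{d^3}{\ln d}\lesssim N^{\OW}\lesssim d^3.
\end{equation}
On one copy, the four restricted adversaries are identical. Over many copies, two-way communication removes nearly all of the protection that locality provides, while one-way communication removes nearly none.
\end{remark}

\begin{remark}[Privacy Auditing]
Ref.~\cite{NSW} proposes certifying privacy through the PPT semi-definite program. For repeated Werner releases with weights at most $\frac14-\eta$, this audit finds the two-way lifetime up to a factor of order $\ln(1/h)$. By Remark~\ref{rem:sep}, it can understate the one-way lifetime by a factor of order $d/\ln d$.
\end{remark}

\section{Concluding Remarks and Future Work}

We showed that the agreement of the four measurement classes on Werner states does not survive composition. For separable states, their lifetimes have the same order. For entangled states, the PPT lifetime drops, and for weights below $1/4$ so does the two-way lifetime.

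Several points remain open. We do not know whether the logarithms in Propositions~\ref{prop:side} and~\ref{prop:locc} are necessary. For general entangled pairs, our sharp one-way bound requires $d$ exponential in $1/h^2$, and we have not proved $N^{\OW}\asymp d/h^2$ in all dimensions. We have not treated the PPT lifetime in the window around $p=1/2$. Finally, the two-way lifetime for weights between $1/4$ and $1/2$ is undetermined. Our protocol relies on distillation, and some entangled Werner states cannot be distilled~\cite{Faisal}. It would be interesting to know whether such states keep the longer lifetime against LOCC, even though they lose it against PPT measurements.

\onecolumn
\appendix

\subsection{Proof of Proposition~\ref{prop:poisson}}\label{app:poisson}

We need a product approximation in the Hilbert--Schmidt norm. The method, conditioning on measurements of a few random sites, is that of Brand\~ao and Harrow~\cite{BH}. The comparison between local measurements and the Hilbert--Schmidt norm follows Lancien and Winter~\cite{LW}. We include a proof of the form we use. Below, $\psi_S$ is the marginal of $\psi$ on the sites in $S$.

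\begin{lemma}\label{lem:product}
For every state $\psi$ on $n$ qudits and every integer $m\ge1$, there is a fully separable state $\tilde\psi$ such that, for all $1\le k\le n$,
\begin{equation}
\binom nk^{-1}\sum_{|S|=k}\|\psi_S-\tilde\psi_S\|_2^2\le\frac{2km}{n}+4^k\sqrt{\frac{2k}{m}}.
\end{equation}
\end{lemma}
\begin{proof}
The left side is at most $2$, so we may assume $m\le n$. Take a uniformly random ordering $j_1,\dots,j_n$ of the sites, and measure them in this order with the uniform measurement $\{d\,|u\rangle\!\langle u|\,\mathrm du\}$. Let $\psi^a$ be the state of the unmeasured sites given the first $a$ outcomes. Put $v_a\coloneqq\EE\|\psi^a_{j_n}\|_2^2\in[0,1]$ for $a\le n-1$, and $v_a\coloneqq v_{n-1}$ for larger $a$. Given the ordering, $\psi^a_{j_n}$ is a martingale in $a$. Hence
\begin{equation}\label{eq:mart}
v_{a+l}-v_a=\EE\|\psi^{a+l}_{j_n}-\psi^a_{j_n}\|_2^2\qquad(a+l\le n-1),
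\end{equation}
and $v_a$ is nondecreasing.

Condition on the ordering and the first $a$ outcomes. Let $S=\{j_{a+1},\dots,j_{a+l}\}$, $i=j_n$, and $Y=\psi^a_{Si}-\psi^a_S\otimes\psi^a_i$. For a product vector $u$ on $S$, the outcome density is $w(u)=d^l\langle u|\psi^a_S|u\rangle$, and
\begin{equation}
d^l\langle u|Y|u\rangle=w(u)\,(\psi_i^{a+l}-\psi_i^a).
\end{equation}
Write $\Delta(u)=\|\psi_i^{a+l}-\psi_i^a\|_2\le\sqrt2$. On one site,
\begin{equation}
\int d^2|u\rangle\!\langle u|^{\otimes2}\,\mathrm du=\frac d{d+1}(I+F),\qquad
\int d^3|u\rangle\!\langle u|^{\otimes3}\,\mathrm du\le6I.
\end{equation}
The first identity gives
\begin{equation}
\int w^2\Delta^2=\Big(\frac d{d+1}\Big)^l\sum_{S'\subseteq S}\|\Tr_{S'}Y\|_2^2\ge(2/3)^l\|Y\|_2^2,
\end{equation}
and the second gives $\int w^3\le6^l$. By Cauchy--Schwarz, $\int w^2\Delta^2\le(\int w\Delta^2)^{1/2}(2\cdot6^l)^{1/2}$. Taking expectations, and using~\eqref{eq:mart} and $\frac32\sqrt6\le4$, we obtain
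\begin{equation}\label{eq:onestep}
\EE\|Y\|_2^2\le4^l\sqrt{2(v_{a+l}-v_a)}.
\end{equation}

Now let $S$ be a uniformly random set of $k$ unmeasured sites. Split off one site at a time, and apply~\eqref{eq:onestep} with $l=1,\dots,k-1$. This is valid because the unmeasured sites are in uniformly random order. States have Hilbert--Schmidt norm at most one, so Minkowski's inequality yields
\begin{equation}\label{eq:ksteps}
\EE\Big\|\psi_S^a-\bigotimes_{i\in S}\psi_i^a\Big\|_2^2\le4^k\sqrt{2(v_{a+k}-v_a)}.
\end{equation}
Choose $a$ uniformly from $\{0,\dots,m-1\}$. The mean of $v_{a+k}-v_a$ is at most $k/m$, so the mean of the right side of~\eqref{eq:ksteps} is at most $4^k\sqrt{2k/m}$.

Let $J=\{j_1,\dots,j_a\}$, and let $\tilde\psi$ be the expectation of $(I/d)^{\otimes J}\otimes\bigotimes_{i\notin J}\psi_i^a$. If $S$ misses $J$, then $\psi_S=\EE[\psi_S^a\mid J]$. A random $k$-set meets $J$ with probability at most $km/n$, and then contributes at most $2$. Convexity of $\|\cdot\|_2^2$ completes the proof.
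\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:poisson}:}
Collision counting gives the lower bound. For the upper bound, let $\cE(X)=\Tr[X]I/d$ and
\begin{equation}
\cD_p(X)\coloneqq d\,\Tr_A[(X\otimes I)\omega_p]=\cE(X)+r\,(X-\cE(X)),\qquad r=\frac{d(2p-1)-1}{d^2-1}.
\end{equation}
Note that $|r|\le1/(d-1)$. Alice's outcome $x$ has probability $\Tr[E^x]/d^n$ under both hypotheses. It leaves Bob with $\cD_p^{\otimes n}(\psi)$ or $\cD_q^{\otimes n}(\psi)$, where $\psi=E^x/\Tr[E^x]$. Therefore
\begin{equation}\label{eq:reduce}
\delta^{\OW}_\gamma(n)\le\sup_\psi E_\gamma\big(\cD_q^{\otimes n}(\psi)\Vert\cD_p^{\otimes n}(\psi)\big).
\end{equation}

\underline{Separable inputs:} For a unit vector $u$,
\begin{equation}
\cD_p(|u\rangle\!\langle u|)=\frac{2p}{d+1}|u\rangle\!\langle u|+\Big(1-\frac{2p}{d+1}\Big)\frac{I-|u\rangle\!\langle u|}{d-1}.
\end{equation}
So, for fully separable $\tilde\psi$, the state $\cD_p^{\otimes n}(\tilde\psi)$ can be prepared from $n$ Bernoulli bits of mean $2p/(d+1)$ by a channel that does not depend on $p$. By data processing, such inputs contribute at most $E_\gamma(\cB_q\Vert\cB_p)$ to~\eqref{eq:reduce}.

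\underline{General inputs:} Take $\tilde\psi$ from Lemma~\ref{lem:product}, and put $Z=\psi-\tilde\psi$. Then
\begin{equation}
\cD_p^{\otimes n}(Z)=\sum_{S\ne\emptyset}r^{|S|}\,(\mathrm{id}-\cE)^{\otimes S}(Z_S)\otimes(I/d)^{\otimes S^c}.
\end{equation}
The terms are orthogonal in the Hilbert--Schmidt inner product, and $\mathrm{id}-\cE$ is an orthogonal projection. Put $\Lambda=4n/d$, and note that $r^2d\le4/d$. Then
\begin{align}
\|\cD_p^{\otimes n}(Z)\|_1^2&\le d^n\|\cD_p^{\otimes n}(Z)\|_2^2\le\sum_{S\neq\emptyset}(r^2d)^{|S|}\|Z_S\|_2^2\\
&\le\sum_{k\ge1}\frac{\Lambda^k}{k!}\Big(\frac{2km}n+\frac{6^k}{\sqrt m}\Big)\le\frac{8m}{d}e^{\Lambda}+\frac{e^{6\Lambda}}{\sqrt m},
\end{align}
where we used $4^k\sqrt{2k}\le6^k$. With $m=\lceil d^{2/3}\rceil$, this is at most $17e^{24n/d}d^{-1/3}$. The same bound holds for $q$. Replacing $\psi$ by $\tilde\psi$ thus changes the divergence in~\eqref{eq:reduce} by at most $\frac{1+\gamma}2\cdot5e^{12n/d}d^{-1/6}$, which proves the inequality. The limit follows because $\cB_p\to\operatorname{Poi}(2\lambda p)$ in total variation.

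\subsection{Proofs of Lemma~\ref{lem:neg} and Proposition~\ref{prop:side}}\label{app:neg}

We use the multivariate Golden--Thompson inequality~\cite[Corollary~3.3]{SBT}, with the Schatten index sent to infinity. For Hermitian $K_1,\dots,K_k$, it states that
\begin{equation}\label{eq:GT}
\ln\Big\|\exp\sum_jK_j\Big\|\le\int_{\mathbb R}\beta_0(t)\,\ln\Big\|\prod_je^{(1+\mathrm it)K_j}\Big\|\,\mathrm dt,\qquad
\beta_0(t)=\frac{\pi}{2(\cosh\pi t+1)},
\end{equation}
where $\beta_0$ is a probability density. We also use three facts about the partial transpose, with $\dim R=d$.
\begin{enumerate}
\item[(i)] $\|T_R(X)\|\le d\|X\|$ for every $X$, since transposition has completely bounded norm $d$.
\item[(ii)] $\|T_R(Y)\|\le\|\Tr_R|Y|\,\|$ for Hermitian $Y$. To see this, apply the completely positive maps $X\mapsto\Tr[X]I\pm X^T$ on $R$ to the positive and negative parts of $Y$.
\item[(iii)] If $Z_j$ acts on $RC_j$, then $T_R(Z_1\cdots Z_k)=T_R(Z_k)\cdots T_R(Z_1)$, because matrix entries acting on different $C_j$ commute.
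\end{enumerate}

\noindent\textbf{Proof of Lemma~\ref{lem:neg}:}
Choose a Hermitian $W$ with $\|W\|\le1$ and $\|T_R(\sigma)\|_1=\Tr[WT_R(\sigma)]$. Put $H=T_R(W)$, and let $H_j$ be its copy on $RC_j$. Evaluating on an extension of $\sigma$ gives
\begin{equation}\label{eq:lmax}
\|T_R(\sigma)\|_1=\Tr[H\sigma]\le\frac1k\,\lambda_{\max}\Big(\sum_jH_j\Big).
\end{equation}
By (i), $\|H\|\le d$. Also $\Tr_R[H^2]=\Tr_R[W^2]\le dI$. For $m\ge2$, we have $|H|^m\le d^{m-2}H^2$, so (ii) gives $\|T_R(H^m)\|\le d^{m-1}$. The same bound holds for $m=1$. Summing the exponential series, for every complex $z$,
\begin{equation}
\|T_R(e^{zH/d})\|\le1+\frac{e^{|z|}-1}{d}.
\end{equation}
Facts (i) and (iii) now give
\begin{equation}
\ln\Big\|\prod_{j=1}^ke^{zH_j/d}\Big\|\le\ln d+\frac kd\,(e^{|z|}-1).
\end{equation}
Apply~\eqref{eq:GT} with $K_j=H_j/d$. Since $\beta_0(t)\le\pi e^{-\pi|t|}$, we have $\int\beta_0(t)e^{|1+\mathrm it|}\,\mathrm dt\le2\pi e/(\pi-1)<8$. Hence $\lambda_{\max}(\sum_jH_j)\le d\ln d+7k$, and~\eqref{eq:lmax} completes the proof.

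\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:side}:}
The state $\omega_0$ is the two-party marginal of the antisymmetric state of $d$ qudits, and $\omega_1$ is separable. Both are therefore $(d-1)$-extendible, and so are their mixtures and tensor products.

Let $\tau$ live on $A'B'$, and let $\{E^x\}_x$ be Alice's measurement on $AA'$. Define
\begin{equation}
\sigma^x_{BB'}\coloneqq\Tr_{AA'}[E^x(\Phi_{AB}\otimes\tau_{A'B'})].
\end{equation}
Then $\sum_x\Tr[\sigma^x]=1$. Each $\sigma^x$ is a multiple of a state that is $(d-1)$-extendible on $B'$, as one sees by replacing $\tau$ with its extension. Lemma~\ref{lem:neg} with $R=B$ gives $\|T_B(\sigma^x)\|_1\le(7+2\ln d)\Tr[\sigma^x]$.

We have $\omega_q-\omega_p=\frac{2(q-p)}{d(d^2-1)}(dF-I)$, $F=d\,T_B(\Phi)$, and $I_{AB}=d\,\Tr_B[\Phi]\otimes I_B$. The difference between Bob's unnormalized states for outcome $x$ is therefore
\begin{equation}
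Y^x=\frac{2(q-p)}{d(d^2-1)}\Big(d^2\,T_B(\sigma^x)-d\,I_B\otimes\Tr_B[\sigma^x]\Big).
\end{equation}
Since $\sum_x\Tr[Y^x]=0$, the bias of any one-way test is at most
\begin{equation}
\frac12\sum_x\|Y^x\|_1\le|p-q|\,\frac{d\,(8+2\ln d)}{d^2-1}\le|p-q|\,\frac{8+2\ln d}{d-1}.
\end{equation}
This proves~\eqref{eq:side}. For $n$ copies, change $\omega_p$ to $\omega_q$ one copy at a time, taking the other copies as $\tau$.

\subsection{Proof of Proposition~\ref{prop:pptupper}}\label{app:pptupper}

As in~\cite{MW}, we diagonalize the partial transpose. With $c=2p-1$,
\begin{equation}\label{eq:PT}
T_B(\omega_p)=\Phi^\perp+\frac cd\,(\Phi-\Phi^\perp).
\end{equation}

\underline{Separable states:} If $c\ge0$, then~\eqref{eq:PT} is a mixture of two fixed states with weights $c/d$ and $1-c/d$. For a PPT test $M$, the operator $T_B(M)$ is also a test. So $\delta^{\PPT}_1(n)$ is at most the total variation distance between $n$ Bernoulli bits of means $(2p-1)/d$ and $(2q-1)/d$. If $p,q\ge\frac12+\eta$, both means lie in $[2\eta/d,1/2]$. The relative entropy per bit is at most the $\chi^2$-divergence, which is at most $4(p-q)^2/(\eta d)\le16h^2/(\eta d)$. Pinsker's inequality gives the second claim.

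\underline{General states:} The bound $\sqrt n\,\vartheta$ holds for all measurements. Indeed, the two Werner states commute and have Bhattacharyya coefficient $\cos\vartheta$, so the trace distance of $n$ copies is at most $\sqrt{1-\cos^{2n}\vartheta}\le\sqrt n\,\vartheta$.

For the other bound we use Bernstein's inequality, as in the query lower bound for approximate counting~\cite{NW}. Let $M$ be a PPT test and $H=2M-I$, so that $\|H\|\le1$ and $\|T_B(H)\|\le1$. Write
\begin{equation}
G(c)\coloneqq\Tr[H\omega_p^{\otimes n}]=\sum_{j=0}^na_jc^j.
\end{equation}
Then $|G|\le1$ on $[-1,1]$. Put $\mu=2n/d$. From~\eqref{eq:PT} and $\|\Phi-\Phi^\perp\|_1=2$, we get $|a_j|\le\binom nj(2/d)^j\le\mu^j/j!$. For $j>6\mu$, the inequality $j^j/j!\le e^{j-1}$ gives
\begin{equation}
j|a_j|\le\mu\Big(\frac{e\mu}{j}\Big)^{j-1}\le\mu\,2^{1-j},\qquad |a_j|\le\frac{2^{1-j}}6.
\end{equation}
So the terms with $j>6\mu$ sum to a polynomial that is bounded by $1$ on $[-1,1]$, with derivative bounded by $2\mu$. The remaining terms form a polynomial of degree at most $6\mu$ that is bounded by $2$. Bernstein's inequality for trigonometric polynomials then gives
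\begin{equation}
\Big|\frac{\mathrm d}{\mathrm d\theta}G(-\cos\theta)\Big|\le12\mu+2\mu.
\end{equation}
Since $c=-\cos(2\arcsin\sqrt p)$, the bias of $M$ is at most $\frac12\cdot14\mu\cdot2\vartheta=28n\vartheta/d$.

\subsection{Proof of Proposition~\ref{prop:ppttest}}\label{app:ppttest}

Put $\lambda=n/(d+1)$ and $z=1-\eta$, noting that $\eta\le1/2$. Let $Q=(I+F)/(d+1)$, which is the twirled collision operator of one pair. Let $F_i$ be the swap of the $i$th pair, and define
\begin{equation}
V\coloneqq\sum_{|S|\le z\lambda}Q^{\otimes S}\otimes(I-Q)^{\otimes S^c},\qquad X\coloneqq\frac1n\sum_{i=1}^nF_i.
\end{equation}
These operators commute with each other and with $\omega_p^{\otimes n}$. They satisfy $0\le V\le I$ and $\|X\|\le1$. Tests with exponentially small partial transpose underlie PPT distillation~\cite{Rains}; see~\cite{Lami} for threshold tests on Werner states. The point of the next lemma is that this smallness survives multiplication by high powers of $X$.

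\begin{lemma}\label{lem:window}
For every integer $0\le j\le z\eta\lambda$, we have $\|T_B(VX^j)\|\le e^{-\eta^2\lambda/2}$.
\end{lemma}
\begin{proof}
Choose $i_1,\dots,i_j$ independently and uniformly from $\{1,\dots,n\}$, and let $J$ be the set of indices that occur an odd number of times. Then $X^j=\EE\prod_{i\in J}F_i$.

On one pair, the partial transposes of the relevant operators have the following eigenvalues:
\begin{equation}
\begin{array}{c|ccc}
&Q=FQ&I-Q&F(I-Q)\\ \hline
\text{range of }\Phi&1&0&d-1\\
\text{range of }I-\Phi&\frac1{d+1}&\frac d{d+1}&-\frac1{d+1}
\end{array}
\end{equation}
Consider the joint eigenspace in which exactly the pairs in a set $L$ lie in the range of $\Phi$, and let $l=|L|$. To bound the eigenvalue of $T_B(V\prod_{i\in J}F_i)$ there, take absolute values term by term and use $\mathbf 1\{|S|\le z\lambda\}\le z^{|S|-z\lambda}$. The sum over $S$ then factorizes. A pair outside $L$ contributes at most $y\coloneqq(d+z)/(d+1)$. A pair in $L\setminus J$ contributes $z$, and a pair in $L\cap J$ contributes $z+d-1\le d$. The eigenvalue thus has modulus at most
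\begin{equation}
z^{-z\lambda}\,y^{n}\,(z/y)^l\,(d/z)^{|L\cap J|}.
\end{equation}
Since $|L\cap J|$ is at most the number of draws that fall in $L$,
\begin{equation}
\EE\,(d/z)^{|L\cap J|}\le\Big(1+\frac{ld}{nz}\Big)^j\le\exp\frac{jld}{nz}\le\exp\frac{ld\eta}{d+1}.
\end{equation}
On the other hand, $z/y=1-d\eta/(d+z)\le\exp(-d\eta/(d+1))$. The factors that depend on $l$ therefore have product at most one. Finally, $y^n\le e^{-\eta\lambda}$ and $-z\ln z\le\eta-\eta^2/2$, so $z^{-z\lambda}y^n\le e^{-\eta^2\lambda/2}$.
\end{proof}

\underline{Choice of degree:} Write $p=\sin^2\alpha$ and $q=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/4]$. Then
\begin{equation}
h=2\cos\frac{\alpha+\beta}2\,\sin\frac\vartheta2\le\sin\vartheta\le\sin(\alpha+\beta).
\end{equation}
Let $m=\lceil2/h\rceil$, and give each integer $|D|<m$ the Fej\'er weight $(m-|D|)/m^2$. The weighted mean of $\cos2D\phi$ is $\sin^2(m\phi)/(m\sin\phi)^2\ge0$. We have
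\begin{equation}
(\cos2D\alpha-\cos2D\beta)^2=1+\tfrac12\cos4D\alpha+\tfrac12\cos4D\beta-\cos2D\vartheta-\cos2D(\alpha+\beta),
\end{equation}
so its weighted mean is at least $1-2/(mh)^2\ge1/2$. Let $P_D$ be the Chebyshev polynomial of degree $D$, for which $P_D(2p-1)=(-1)^D\cos2D\alpha$. It follows that some integer $0\le D\le2/h$ satisfies
\begin{equation}\label{eq:gap}
|P_D(2p-1)-P_D(2q-1)|\ge1/\sqrt2.
\end{equation}

\underline{The test is PPT:} Put $H=VP_D(X)$, so that $\|H\|\le1$. By~\eqref{eq:nppt}, $D\le\eta^2\lambda/2\le z\eta\lambda$. The absolute values of the coefficients of $P_D$ sum to $|P_D(\mathrm i)|\le(1+\sqrt2)^D\le e^D$. Lemma~\ref{lem:window} gives $\|T_B(H)\|\le e^{D-\eta^2\lambda/2}\le1$. Hence $(I\pm H)/2$ are PPT tests.

\underline{Its bias:} The law $\cB_p$ has mean at most $(1-2\eta)\lambda$ and variance at most $\lambda$. Chebyshev's inequality and~\eqref{eq:nppt} give
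\begin{equation}\label{eq:err1}
\Tr[(I-V)\omega_p^{\otimes n}]\le\frac1{\eta^2\lambda}\le\frac1{20}.
\end{equation}
In the state $\omega_p^{\otimes n}$, the observable $X$ is distributed as $2\hat p-1$, where $n\hat p\sim\operatorname{Bin}(n,p)$. Let $\hat\alpha=\arcsin\sqrt{\hat p}$. For $p>0$,
\begin{equation}
\sin|\hat\alpha-\alpha|=\frac{|\hat p-p|}{\sqrt{\hat p(1-p)}+\sqrt{p(1-\hat p)}}\le\frac{|\hat p-p|}{\sqrt{p(1-p)}}.
\end{equation}
So $\EE|\hat\alpha-\alpha|\le\pi/(2\sqrt n)$, which is also true for $p=0$. Consequently, by~\eqref{eq:nppt},
\begin{equation}\label{eq:err2}
\big|\Tr[P_D(X)\omega_p^{\otimes n}]-P_D(2p-1)\big|\le\frac{\pi D}{\sqrt n}\le\frac1{20}.
\end{equation}
The bounds~\eqref{eq:err1} and~\eqref{eq:err2} also hold for $q$. Together with~\eqref{eq:gap}, they show that one of the tests $(I\pm H)/2$ has bias at least $\frac12(\frac1{\sqrt2}-\frac4{20})>\frac14$.

\subsection{Proof of Proposition~\ref{prop:locc}}\label{app:locc}

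Here $h\le1/2$. We use two known results.

\underline{Distillation:} For each $f>1/2$ there is a constant $C_f$ with the following property. For every $k$, a single LOCC protocol converts $C_fk$ copies of any two-qubit Werner state with singlet weight at least $f$ into a state within trace distance $0.01$ of $k$ ebits. To obtain it, apply a constant number of rounds of the recurrence method~\cite{BBPSSW}, whose output weight increases with the input weight and whose success probability is at least $5/9$. Then purify with a stabilizer code of positive rate and linear distance~\cite{CS,BDSW}.

\underline{Quantum counting:} Let $x\in\{0,1\}^m$ have a fraction $a$ of ones, and let $O_x=\sum_i(-1)^{x_i}|i\rangle\!\langle i|$. With $O(L)$ controlled calls to $O_x$, amplitude estimation outputs $\tilde a\in[0,1]$ such that
\begin{equation}
|\tilde a-a|\le\frac{2\pi\sqrt{a(1-a)}}{L}+\frac{\pi^2}{L^2}
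\end{equation}
with probability at least $8/\pi^2$~\cite[Theorem~12]{BHMT}. In that event,
\begin{equation}\label{eq:count}
|\sqrt{\tilde a}-\sqrt a|\le3\pi/L.
\end{equation}
This is clear if $\sqrt{\tilde a}+\sqrt a\le\pi/L$, and otherwise follows on dividing by $\sqrt{\tilde a}+\sqrt a$.

\medskip
The protocol has three parts. Projection onto small blocks is the standard way to distill Werner states~\cite{DSSTT}, and answering queries by exchanging an index register is the simulation of~\cite{BCW}.

\underline{Compression:} Fix $2\le K\le d$. Split the computational basis into $\lfloor d/K\rfloor$ blocks of size $K$ and a remainder. Both parties measure which block their system is in, and keep the pair if they find the same full block. For a given block, this has probability $\frac{K(K+1)}{d(d+1)}$ on $\omega_1$ and $\frac{K(K-1)}{d(d-1)}$ on $\omega_0$. Hence a pair is kept with probability at least $K/(4d)$. It is then a Werner state of local dimension $K$ and symmetric weight
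\begin{equation}
p_K=\frac{\kappa p}{1+(\kappa-1)p},\qquad\kappa=\frac{(K+1)(d-1)}{(K-1)(d+1)}\in[1,3].
\end{equation}
By Markov's inequality, $400md/K$ copies yield $m$ independent compressed pairs with probability at least $0.99$. For $p\le1/4$, the derivative of $\sqrt{p_K}$ with respect to $\sqrt p$ is $\sqrt\kappa\,(1+(\kappa-1)p)^{-3/2}\ge(3/2)^{-3/2}>1/2$. Therefore
\begin{equation}\label{eq:compgap}
|\sqrt{p_K}-\sqrt{q_K}|>h/2.
\end{equation}

\underline{Ebits:} With $K=2$ and $p\le\frac14-\eta$, we have $p_2\le3p/(1+2p)$, which is below $1/2$ by an amount depending only on $\eta$. The same holds for $q_2$. So, under either hypothesis, the parties can obtain $k$ ebits from $O(kd)$ copies, with total error at most $0.02$.

\underline{Counting:} Put $K=\min\{d,\lceil1/h\rceil\}$ and $m=\lceil6400/h^2\rceil$. Compress a second batch of copies to $m$ pairs $A_iB_i$ of local dimension $K$. This uses $O(md/K)=O(d/h+1/h^2)$ copies.

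Suppose that the true weight is $p$; the other case is identical. The $m$ pairs are in a mixture over strings $x$ of independent bits with mean $p_K$. Given $x$, their state is supported where $-F_i=(-1)^{x_i}$ for every $i$. On this subspace, the unitary
\begin{equation}
\sum_i|i\rangle\!\langle i|\otimes(-F_i)
\end{equation}
acts as $O_x$ on the index register and as the identity on the pairs.

The parties implement it as follows. Controlled on the index $i$, Alice swaps $A_i$ with a spare $K$-dimensional register. She teleports the index, the spare register, and the control qubit of the call to Bob. If the control is on, Bob coherently swaps the spare register with $B_i$ and applies the sign. He teleports everything back, and Alice repeats her swap. One call costs $O(\log(mK))=O(\ln(1/h))$ ebits.

Alice runs quantum counting with $L=\lceil24\pi/h\rceil$, performing all other gates locally. This needs $O(h^{-1}\ln(1/h))$ ebits, and hence $O((d/h)\ln(1/h))$ copies in the first batch.

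\underline{Correctness:} The fraction $a$ of ones satisfies $\EE(\sqrt a-\sqrt{p_K})^2\le1/m$. For $p_K>0$ this follows from $|\sqrt a-\sqrt{p_K}|\le|a-p_K|/\sqrt{p_K}$, and for $p_K=0$ it is trivial. So $|\sqrt a-\sqrt{p_K}|\le h/8$ except with probability $0.01$. By~\eqref{eq:count}, $|\sqrt{\tilde a}-\sqrt a|\le h/8$ except with probability $0.19$.

Alice outputs the hypothesis for which $\sqrt{p_K}$ or $\sqrt{q_K}$ is nearer to $\sqrt{\tilde a}$. When both estimates hold, she is correct by~\eqref{eq:compgap}. Adding the errors of the two batches, she errs with probability at most $0.23$ under either hypothesis. The bias is thus at least $0.54>1/4$, and the protocol uses $O((d/h)\ln(1/h)+1/h^2)$ copies in total.

\end{document}
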